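\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}\\}

\title{Discrete Fisher Information for Random Vectors: Stam's Inequality Extends to Every Dimension, the Cram\'er-Rao-type Bound Only to Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nishiyama bounded the variance and the entropy power of a discrete random variable in terms of a Fisher information built from differences of $\sqrt p$. We study how far these bounds can be strengthened to inequalities for the corresponding information matrix $J$ of a distribution on $\Z^d$. For finite covariance $\Sigma$, the Cram\'er-Rao-type bound $J^{-1}\preceq\Sigma+\frac12\Id$ holds when $d\le2$. When $d\ge3$, no additive constant makes it true. It survives only along the coordinate axes and the main diagonal, and a factor in front of $\Sigma$ would have to be at least $\max\{5/2,(d^3-d)/170\}$. In contrast, Stam's inequality holds in the determinant form $e^{2H}\det J>4^d$ for all $d$, even for the R\'enyi entropy of order $(d+1)/(d-1)$. For the Shannon entropy, the optimal constant is $4^d(d+1)\bigl(1-\frac{1+o(1)}{4\log d}\bigr)$ as $d\to\infty$.
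\end{abstract}

\section{Introduction}
A sufficiently regular density $f$ on $\R^d$ has the Fisher information matrix $J(f)=4\int\nabla\sqrt f\,(\nabla\sqrt f)^\top\dd x$. Its covariance $\Sigma$ and differential entropy $h(f)$ satisfy the Cram\'er-Rao bound and Stam's inequality \cite{stam,dct}:
\begin{align}
\label{cont}
J(f)^{-1}\preceq\Sigma,\qquad e^{2h(f)}\det J(f)\ge(2\pi e)^d .
\end{align}

S\'anchez-Moreno, Y\'a\~nez and Dehesa \cite{syd} discretized the scalar Fisher information as $J=4\sum_i(\sqrt{p(i+1)}-\sqrt{p(i)})^2$. Nishiyama \cite{nishi} proved analogues of (\ref{cont}) for this discrete Fisher information (DFI). For a probability mass function (pmf) on the nonnegative integers with $p(0)=0$, they read
\begin{align}
\label{nish}
J^{-1}\le\sigma^2+\tfrac12,\qquad J>2\|p\|_\infty^2,\qquad e^{2H(p)}J>2 .
\end{align}
He also asked whether his Stam inequality can be tightened.

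Sharper scalar bounds are available. With $R=1-J/8$, Ilyin, Laptev and Zelik \cite[(1.4)]{ilz} proved the sharp inequality $\|p\|_\infty^2\le1-R^2$, and the Hellinger bound of \cite{nishi2} gives $(4\sigma^2+1)(1-R^2)\ge1$. On $\Z^d$ the DFI becomes a matrix $J$, but the results we know of involve only its diagonal. The inequalities of \cite{ilz} use $\mathrm{tr}\,J$. The Gagliardo-Nirenberg inequality of Shi and Yu \cite{shiyu}, applied to $p$, gives $e^{2H_\alpha(p)}\prod_jJ_{jj}\ge4^d$ for the R\'enyi order $\alpha=d/(d-1)$. On $\R^d$, a linear change of variables turns such diagonal bounds into (\ref{cont}). This step is not available on the lattice, and $\det J$ can be arbitrarily small compared with $\prod_jJ_{jj}$.

This note shows that the two halves of (\ref{cont}) behave differently on the lattice. The first inequality of (\ref{nish}) has a matrix form, with an additive constant, exactly when $d\le2$. For $d\ge3$ we find all directions in which it survives, and we construct examples that violate it by a factor of order at least $d^3$, even as $J\to0$. The other two inequalities of (\ref{nish}) have a common determinant form in every dimension. It reduces to the inequality of \cite{ilz} for $d=1$, and it strengthens the above consequence of \cite{shiyu}. We also find the optimal Stam constant to second order as $d\to\infty$, and, for $d\ge3$, the exact range of R\'enyi orders $\alpha\ge1$ that allow a positive constant.

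\section{Definition}
Let $d\ge1$ and $n\eqdef d+1$. Let $e_1,\dots,e_d$ be the standard basis of $\Z^d$, and put $e_0=0$. For $a\in\R^d$ we put $a_0=0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\ell^2$ or $L^2$, and $|\cdot|$ for the Euclidean norm.

\subsection{Probability mass functions}
Let $\Omega_d$ be the set of all pmfs on $\Z^d$. For $p\in\Omega_d$, let $\phi\eqdef\sqrt p$, let $Z=(Z_1,\dots,Z_d)$ have law $p$, and let $\Sigma$ be the covariance matrix of $Z$ when it is finite.

\subsection{DFI matrix}
Let $T_jf(x)\eqdef f(x+e_j)$ and $D_j\eqdef T_j-T_0$. The DFI matrix and the autocorrelation matrix of $p$ are
\begin{align*}
J_{jk}\eqdef4\langle D_j\phi,D_k\phi\rangle\quad(1\le j,k\le d),\qquad
G_{jk}\eqdef\langle T_j\phi,T_k\phi\rangle\quad(0\le j,k\le d).
\end{align*}
For $d=1$, $J$ is the quantity in (\ref{nish}). The sums run over all of $\Z^d$, for the reason given in Section \ref{sec_geo}.

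Let $\hat f(\theta)=\sum_xf(x)e^{-ix\cdot\theta}$, let $\mathrm d\theta$ be the uniform probability measure on the torus, and let $z=(z_0,\dots,z_d)\eqdef(1,e^{i\theta_1},\dots,e^{i\theta_d})$. Then $G=\int zz^*|\hat\phi|^2\dd\theta$. A nonzero trigonometric polynomial vanishes only on a null set, so $G$ and $J$ are positive definite.

Let $V\eqdef\{v\in\R^n:\sum_{j=0}^dv_j=0\}$. For $v\in V$ we have $\sum_{j,k\ge1}v_jv_kJ_{jk}=4v^\top Gv$, and hence
\begin{align}
\label{dual}
a^\top J^{-1}a=\max_{v\in V\setminus\{0\}}\frac{(\sum_ja_jv_j)^2}{4v^\top Gv}.
\end{align}
Since $\det G$ is also the Gram determinant of $D_1\phi,\dots,D_d\phi,\phi$, it equals $\det(J/4)\cdot\min\{v^\top Gv:\sum_jv_j=1\}$. The choice $v=\one/n$, where $\one$ is the all-ones vector, gives
\begin{align}
\label{detJG}
\det(J/4)\ge\frac ns\det G>\det G,\qquad s\eqdef\frac1n\one^\top G\one<n .
\end{align}

\subsection{Entropies and Stam constants}
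Let $H(p)=H_1(p)\eqdef-\sum_xp(x)\log p(x)$. For $1<\alpha\le\infty$, let $H_\alpha(p)\eqdef-\frac{\alpha}{\alpha-1}\log\|p\|_\alpha$, with $\frac{\alpha}{\alpha-1}=1$ at $\alpha=\infty$. The R\'enyi entropy $H_\alpha$ is nonincreasing in $\alpha$. The optimal Stam constant is
\begin{align*}
S_d(\alpha)\eqdef\inf_{p\in\Omega_d}e^{2H_\alpha(p)}\det J .
\end{align*}

\section{Main Results}
\subsection{Inequalities and counterexamples for the DFI matrix}
\begin{theorem} (Directions in which the Cram\'er-Rao-type bound holds)
\label{th_cr}
Let $a\in\R^d\setminus\{0\}$ and $\omega\eqdef\max_{0\le j,k\le d}|a_j-a_k|$.

(i) Suppose that $d\le2$, or that $a$ is a multiple of one of $e_1,\dots,e_d,\ e_1+\dots+e_d$. Then every $p\in\Omega_d$ with finite covariance satisfies
\begin{align}
\label{cr}
a^\top J^{-1}a\le a^\top\Sigma a+\frac{\omega^2}4 .
\end{align}
In particular, $J^{-1}\preceq\Sigma+\frac12\Id$ for $d\le2$.

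(ii) In all other cases, there is a sequence of finitely supported pmfs with $a^\top\Sigma a\to\infty$ and $\liminf\,(a^\top J^{-1}a)/(a^\top\Sigma a)\ge2$.
\end{theorem}

\begin{theorem} (Cubic loss)
\label{th_cubic}
Let $d\ge3$ and $a=(1,2,\dots,d)$. There is a sequence of finitely supported pmfs such that $J\to0$, all eigenvalues of $\Sigma$ tend to $\infty$, and
\begin{align}
\label{cubic}
\liminf\frac{a^\top J^{-1}a}{a^\top\Sigma a}\ge\max\Bigl\{\frac52,\ \frac{d^3-d}{170}\Bigr\}.
\end{align}
Hence, if $J^{-1}\preceq K\Sigma+C$ holds for all finitely supported $p$ with a fixed number $K$ and a fixed matrix $C$, then $K$ is at least the right side of (\ref{cubic}).
\end{theorem}

\begin{theorem} (Determinant Stam inequality)
\label{th_det}
Let $p\in\Omega_d$ and $1\le\alpha\le\frac{d+1}{d-1}$, where the upper limit is $\infty$ for $d=1$. Then
\begin{align}
\label{detG}
e^{2H_\alpha(p)}\det G\ge1,
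\end{align}
and point masses give equality. Consequently $e^{2H_\alpha(p)}\det J>4^d$.
\end{theorem}

Point masses also show that neither the base $4$ here nor the constant $1/4$ in (\ref{cr}) can be improved uniformly in $d$ (Section \ref{sec_point}). They give $e^{2H}\det J=4^d(d+1)$. In high dimension this value is nearly, but not exactly, optimal.

\begin{theorem} (Optimal constant in high dimension)
\label{th_opt}
As $d\to\infty$,
\begin{align*}
S_d(1)=4^d(d+1)\Bigl(1-\frac{1+o(1)}{4\log d}\Bigr).
\end{align*}
\end{theorem}

\begin{prop} (Range of R\'enyi orders)
\label{prop_range}
Let $d\ge3$ and $c_d\eqdef\frac{(d-2)^2}{d(d+2)}$. Then $S_d(\alpha)\ge(4c_d)^d$ for $1\le\alpha\le\frac d{d-2}$, and $S_d(\alpha)=0$ for $\alpha>\frac d{d-2}$.
\end{prop}

\subsection{Proofs of main results}
\pf{Theorem \ref{th_cr}}
(i) We start with the commutator argument known from number-phase uncertainty relations \cite{cn}. Let $X(x)=a\cdot x-E[a\cdot Z]$ and $\sigma^2=\|X\phi\|^2=a^\top\Sigma a$. For a shift $Tf(x)=f(x+h)$, a change of the summation variable gives
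\begin{align*}
\langle X\phi,(T^*-T)\phi\rangle=(a\cdot h)\langle\phi,T\phi\rangle .
\end{align*}
Fix $v\in\R^n$ and an index $i\in\{0,\dots,d\}$, and let $P=\sum_jv_jT_i^*T_j$. Then $\|P\phi\|^2=\|P^*\phi\|^2=v^\top Gv$ and $\langle\phi,P\phi\rangle=(Gv)_i$. By the parallelogram law,
\begin{align*}
\|(P^*-P)\phi\|^2=4v^\top Gv-\|(P^*+P)\phi\|^2\le4\bigl(v^\top Gv-(Gv)_i^2\bigr).
\end{align*}
The Cauchy-Schwarz inequality now yields
\begin{align}
\label{comm}
\Bigl|\sum_jv_j(a_j-a_i)G_{ij}\Bigr|\le2\sigma\sqrt{v^\top Gv-(Gv)_i^2}.
\end{align}

Let $v\in V$. Then $(Gv)_i=-\sum_{j\ne i}v_j(1-G_{ij})$ and
\begin{align*}
\sum_ja_jv_j=\sum_jv_j(a_j-a_i)G_{ij}+\sum_{j\ne i}v_j(a_j-a_i)(1-G_{ij}).
\end{align*}
The last sum has modulus at most $\omega|(Gv)_i|$ if the $a_j$ with $j\ne i$ are all equal, or if the $v_j$ with $j\ne i$ are all nonnegative or all nonpositive. For the listed vectors $a$, some $i$ satisfies the first condition. For $d\le2$, some $i$ satisfies the second. In both cases
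\begin{align*}
\Bigl|\sum_ja_jv_j\Bigr|\le2\sigma\sqrt{v^\top Gv-(Gv)_i^2}+\omega|(Gv)_i|\le\sqrt{(4\sigma^2+\omega^2)\,v^\top Gv},
\end{align*}
and (\ref{dual}) gives (\ref{cr}). The matrix form follows from $\omega^2\le2|a|^2$.

(ii) Now $n\ge4$, and no $d$ of the numbers $a_0,\dots,a_d$ are equal. When they are sorted, the smallest differs from the second largest, and the second smallest differs from the largest. So there are four distinct indices $i_1,j_1,i_2,j_2$ with $b_l\eqdef a_{i_l}-a_{j_l}>0$ for $l=1,2$. Let $r_l=e_{i_l}-e_{j_l}$ and $\Gamma=\Z r_1+\Z r_2$.

Take $F\in C_c^\infty(\R^2)$ with $F\ge0$ and $\|F\|=1$. Let $\phi$ be the unit vector supported on $\Gamma$ with
\begin{align*}
\phi(k_1r_1+k_2r_2)\propto F(b_1k_1/L,\ b_2k_2/L).
\end{align*}
Let $v_{i_l}=-v_{j_l}=1/b_l$, with all other entries zero. Then $v\in V$ and $\sum_ja_jv_j=2$. The function $(T_{i_l}-T_{j_l})\phi$ is supported on $\Gamma-e_{j_l}$. These two cosets are disjoint, because $e_0,\dots,e_d$ are affinely independent. As $L\to\infty$, Riemann sums therefore give
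\begin{align*}
L^2v^\top Gv\to\|\nabla F\|^2,\qquad L^{-2}a^\top\Sigma a\to\mathrm{Var}(Y_1+Y_2),
\end{align*}
where $(Y_1,Y_2)$ has density $F^2$. By (\ref{dual}), the lower limit of the ratio is at least $1/(\|\nabla F\|^2\,\mathrm{Var}(Y_1+Y_2))$.

If $Y_1+Y_2$ and $Y_1-Y_2$ are independent Gaussians with variances $1$ and $M$, this expression equals $2/(1+1/M)$. We approximate this $F$ by smooth cutoffs, let $M\to\infty$, and take a diagonal sequence. \qed

\pf{Theorem \ref{th_cubic}}
Let $f\in C_c^\infty(\R)$ be even and nonnegative with $\|f\|=1$. Let $P$ be a real polynomial of degree at most $d$ with $P(0)=0$ and $P'(0)=1$. Let $f_L\in\ell^2(\Z)$ be the unit vector with $f_L(k)\propto f(k/L)$, and put
\begin{align*}
\phi(x)=M^{-(d-1)/2}f_L(a\cdot x)\quad\text{if }1\le x_2,\dots,x_d\le M,
\end{align*}
and $\phi(x)=0$ otherwise. The map $x\mapsto(a\cdot x,x_2,\dots,x_d)$ is a linear bijection of $\Z^d$. So $\phi^2$ is a pmf under which $a\cdot Z,Z_2,\dots,Z_d$ are independent. As $M\to\infty$, we have $G_{jk}\to\langle T^jf_L,T^kf_L\rangle$, where $T$ is the unit shift on $\Z$.

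Define $v$ by the polynomial identity $\sum_{j=0}^dv_jy^j=P(L(y-1))$. Then $v\in V$ and $\sum_ja_jv_j=\sum_jjv_j=L$. Let $L\to\infty$, with $M$ growing sufficiently fast. Then $J\to0$, all eigenvalues of $\Sigma$ tend to $\infty$, and
\begin{align*}
v^\top Gv\to\|P(\partial)f\|^2,\qquad L^{-2}a^\top\Sigma a\to\|tf(t)\|^2 .
\end{align*}
By (\ref{dual}), the lower limit in (\ref{cubic}) is at least
\begin{align}
\label{ratio}
\bigl(4\,\|tf(t)\|^2\,\|P(\partial)f\|^2\bigr)^{-1}.
\end{align}
By cutoffs and a diagonal sequence, we may use any smooth, even, nonnegative unit vector $f$ such that $tf(t)$ and all derivatives of $f$ are in $L^2$. In the rest of this proof, $\hat f$ is the unitary Fourier transform on $\R$.

First, let $f^2$ be the centered Gaussian density of variance $1/4$, and let $P(y)=y+y^3/5$. Then $|\hat f|^2$ is the standard Gaussian density, and $\|P(\partial)f\|^2=1-\frac65+\frac{15}{25}=\frac25$. Thus (\ref{ratio}) equals $5/2$.

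Next, let $\hat f(\xi)=\sqrt{3/2}\,(1-|\xi|)_+$. Then $f(t)\propto(1-\cos t)/t^2\ge0$, $\|f\|=1$, and $\|tf(t)\|^2=\|\hat f'\|^2=3$. With sums over odd $k$ in $[1,d]$, define
\begin{align*}
N=\sum k^2\ge\frac{d^3-d}6,\qquad Q(\sin\vartheta)=\frac1N\sum k\sin k\vartheta .
\end{align*}
Here $Q$ is an odd real polynomial of degree at most $d$ with $Q'(0)=1$, so $P(y)=iQ(-iy)$ is admissible. The odd sines are orthogonal on $[-\pi/2,\pi/2]$, and hence
\begin{align*}
\|P(\partial)f\|^2\le\frac32\int_{-1}^1Q(\xi)^2\dd\xi\le\frac32\int_{-\pi/2}^{\pi/2}Q(\sin\vartheta)^2\dd\vartheta=\frac{3\pi}{4N}.
\end{align*}
Thus (\ref{ratio}) is at least $N/(9\pi)\ge(d^3-d)/(54\pi)$, and $54\pi<170$. \qed

\medskip
Theorem \ref{th_det} rests on a sharp bound for a negative moment of a Steinhaus sum with vector coefficients. For negative moments with scalar coefficients, see \cite{rtw}.

\begin{lemma}
\label{lem_torus}
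For every invertible $n\times n$ matrix $A$,
\begin{align*}
\int|Az|^{-n}\dd\theta\le\frac{n^{-n/2}}{|\det A|},
\end{align*}
with equality for $A=\Id$.
\end{lemma}

\pf{Lemma \ref{lem_torus}}
We first show that, for $m\ge2$, $r,c>0$, $w\in\mathbb C$ and $t$ uniform on $[0,2\pi]$,
\begin{align}
\label{circle}
E\bigl(c+|re^{it}-w|^2\bigr)^{-m/2}\le\frac{(m-1)^{(m-1)/2}}{m^{m/2}}\cdot\frac1{r\,c^{(m-1)/2}} .
\end{align}
By scaling and rotation, assume $c=1$ and $w\ge0$. Put $q=m/2\ge1$, $y=r^2/(1+r^2+w^2)$ and $\beta=2rw/(1+r^2+w^2)\in[0,1)$. The logarithm of $r$ times the left side of (\ref{circle}) is
\begin{align*}
F(y,\beta)=\frac12\log y+\Bigl(q-\frac12\Bigr)\log\Bigl(1-y-\frac{\beta^2}{4y}\Bigr)+\log E(1-\beta\cos t)^{-q}.
\end{align*}
For fixed $\beta$, we have $F_{yy}<0$, and $F\to-\infty$ at both ends of its interval of definition. So there is a unique maximizer $y=y(\beta)$, and it is smooth in $\beta$. With $\kappa=\beta/(2y)$, the equation $F_y=0$ reads $1-y-\kappa^2y=(2q-1)y(1-\kappa^2)$. It implies $0\le\kappa<1$ and $1/(2y)=q-(q-1)\kappa^2$, and therefore
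\begin{align}
\label{kappa}
\kappa+(q-1)\beta\kappa^2=q\beta,\qquad 1-\beta\kappa=2qy(1-\kappa^2).
\end{align}
Let $E'$ be the expectation for the density proportional to $(1-\beta\cos t)^{-q-1}$, and let $\nu=E'\cos t$. Then
\begin{align}
\label{envelope}
\frac{\mathrm d}{\mathrm d\beta}F(y(\beta),\beta)=F_\beta=\frac{q\nu}{1-\beta\nu}-\frac{q\kappa}{1-\beta\kappa}.
\end{align}
The derivative of $\sin t\,(1-\beta\cos t)^{-q}$ integrates to zero, which gives $\nu+(q-1)\beta E'\cos^2t=q\beta$. Hence $\nu+(q-1)\beta\nu^2\le q\beta$, and (\ref{kappa}) shows that $\nu\le\kappa$. So (\ref{envelope}) is nonpositive, and $F\le F(y(0),0)=F(1/m,0)$. This is (\ref{circle}).

Since $|Az|$ is unchanged by a common phase, we may take $z_0,\dots,z_d$ independent and uniform on the unit circle. By the QR decomposition, we may take $A$ upper triangular with diagonal $r_0,\dots,r_d>0$. Let $Y_k=\sum_{j\ge k}|(Az)_j|^2$. For $k<d$ we have $Y_k=Y_{k+1}+|r_kz_k-w_k|^2$, where $Y_{k+1}>0$ and $w_k$ depend only on $z_{k+1},\dots,z_d$. We integrate $z_0,\dots,z_{d-1}$ in turn, using (\ref{circle}) with $m=n-k$ for $z_k$. The constants telescope to $n^{-n/2}$, and $Y_d^{-1/2}=1/r_d$. \qed

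\pf{Theorem \ref{th_det}}
By monotonicity it suffices to treat $\alpha=n/(n-2)$, for which $e^{-2H_\alpha(p)}=\|\phi\|_{2\alpha}^{2n}$. Let $A=G^{-1/2}$, so that $\int|Az|^2|\hat\phi|^2\dd\theta=\mathrm{tr}(G^{-1}G)=n$. As in \cite{ilz}, we estimate the norm of $\phi$ on the torus. The exponent conjugate to $2\alpha$ is $2n/(n+2)$. The Hausdorff-Young inequality, H\"older's inequality and Lemma \ref{lem_torus} give
\begin{align*}
\|\phi\|_{2\alpha}\le\|\hat\phi\|_{2n/(n+2)}\le\Bigl(\int|Az|^2|\hat\phi|^2\dd\theta\Bigr)^{1/2}\Bigl(\int|Az|^{-n}\dd\theta\Bigr)^{1/n}\le(\det G)^{1/(2n)} .
\end{align*}
This is (\ref{detG}). A point mass has $G=\Id$ and $H_\alpha=0$. The bound for $\det J$ follows from (\ref{detJG}). \qed

\medskip
For Theorem \ref{th_opt} we use Hirschman's inequality $\int|\hat\psi|^2\log|\hat\psi|^2\dd\theta\le H(|\psi|^2)$ for complex unit vectors $\psi\in\ell^2(\Z^d)$. It is the derivative of the Hausdorff-Young inequality at exponent $2$ \cite{hirschman}. Together with the Gibbs variational principle, it gives
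\begin{align}
\label{hirsch}
\int g\,|\hat\psi|^2\dd\theta\le H(|\psi|^2)+\log\int e^g\dd\theta
\end{align}
for bounded real $g$.

Define $\Phi(h)=1-h$ for $0\le h\le\frac12$ and $\Phi(h)=\frac12e^{1-2h}$ for $h\ge\frac12$. This function is convex and decreasing. The function $2h+\log\Phi(h)$ is concave, vanishes at $0$, and equals $1-\log2>\frac14$ for $h\ge\frac12$. Thus
\begin{align}
\label{slack}
2h+\log\Phi(h)\ge\tfrac12\min\{h,\tfrac12\}.
\end{align}

\begin{lemma}
\label{lem_chain}
Let $H(p)<\infty$ and $1\le k\le d$. Let $\delta_k$ be the squared distance from $T_k\phi$ to the span of $T_0\phi,\dots,T_{k-1}\phi$, and let $h_k=H(Z_k\mid Z_{k+1},\dots,Z_d)$. Then $\delta_k\ge\Phi(h_k)$.
\end{lemma}

\pf{Lemma \ref{lem_chain}}
Let $\psi\in\ell^2(\Z)$ be a complex unit vector, $\rho=|\langle T\psi,\psi\rangle|<1$ and $h=H(|\psi|^2)$. We claim that $1-\rho^2\ge\Phi(h)$.

Put $\Lambda(\kappa)=\log\int e^{\kappa\cos\theta}\dd\theta\le\kappa^2/4$. Taking $g=\kappa\cos(\theta-\theta_0)$ in (\ref{hirsch}), with a suitable $\theta_0$, gives
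\begin{align*}
h\ge\Lambda^*(\rho)\eqdef\sup_{\kappa\ge0}\bigl(\kappa\rho-\Lambda(\kappa)\bigr)\ge\rho^2 .
\end{align*}
If $\rho^2\le\frac12$, then $1-\rho^2\ge\max\{1-h,\frac12\}\ge\Phi(h)$. For the other case, note that the maximizing $\kappa$ is the derivative of $\Lambda^*$ at $\rho$. Under the density proportional to $e^{\kappa\cos\theta}$, integration by parts gives $\rho=E\cos\theta=\kappa E\sin^2\theta\le\kappa(1-\rho^2)$. So $2\Lambda^*(\rho)+\log(1-\rho^2)$ is nondecreasing. It is therefore at least $1-\log2$ when $\rho^2\ge\frac12$. Since $h\ge\frac12$ in this case, the claim follows.

Now take the Fourier transform of $\phi$ in $x_1,\dots,x_{k-1}$, and write $y=(x_{k+1},\dots,x_d)$. The result has the form $\sqrt{m(\theta,y)}\,\psi_{\theta,y}(x_k)$, where $m$ is a probability density and each $\psi_{\theta,y}$ is a unit vector. A linear combination of $T_0,\dots,T_{k-1}$ acts on $\psi_{\theta,y}$ as a scalar $\lambda(\theta)$, and $\|T\psi-\lambda\psi\|^2\ge1-\rho^2$ for every $\lambda\in\mathbb C$. By the claim and Jensen's inequality, $\delta_k\ge\Phi(E_mH(|\psi_{\theta,y}|^2))$. By Plancherel's theorem, the conditional law of $Z_k$ given $y$ is the mixture of the $|\psi_{\theta,y}|^2$ over $\theta$. Concavity of entropy gives $E_mH(|\psi_{\theta,y}|^2)\le h_k$. \qed

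\pf{Theorem \ref{th_opt}}
Let $\Psi(p)=2H(p)+\log\det(J/4)-\log n$ and $\Psi_d=\inf_{\Omega_d}\Psi$. The infimum is finite by Theorem \ref{th_det}. We must show that $\Psi_d=-(1+o(1))/(4\log n)$. Let $\mathcal R=\{e_j-e_k:0\le j,k\le d,\ j\ne k\}$, which consists of $nd$ distinct nonzero points.

\emph{Step 1: the upper bound.}
Let $G_V$ be the compression of $G$ to $V$. It has trace $n-s$. The matrix $J/4$ represents the form $G$ in a basis of $V$ whose Euclidean Gram matrix $\Id+\one\one^\top$ has determinant $n$. Thus
\begin{align*}
\frac1n\det(J/4)=\det G_V\le\Bigl(\frac{n-s}d\Bigr)^d\le e^{1-s}.
\end{align*}
Let $\varepsilon=(4\log n)^{-2}$, $p(0)=1-\varepsilon$, and $p(r)=\varepsilon/(nd)$ for $r\in\mathcal R$. Every off-diagonal entry of $G$ is at least $2\sqrt{\varepsilon(1-\varepsilon)/(nd)}$. Hence
\begin{align*}
s-1\ge\frac{1-o(1)}{2\log n},\qquad 2H(p)\le2\varepsilon\log\frac{en^2}\varepsilon=\frac{1+o(1)}{4\log n}.
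\end{align*}
So $\Psi(p)\le2H(p)+1-s\le-(1-o(1))/(4\log n)$.

\emph{Step 2: reduction to small marginal entropies.}
Call $p\in\Omega_d$ \emph{thin} if $H(Z_k)\le4/d$ for all $k$, and let $\tau_d$ be the infimum of $\Psi$ over thin pmfs. Let $d\ge8$, and let $p$ have finite entropy and not be thin. After permuting coordinates, $H(Z_d)>4/d$.

The leading $(d-1)\times(d-1)$ block $J'$ of $J$ is the average of the DFI matrices of the conditional laws given $Z_d$. Also $\det(J/4)\ge\delta_d\det(J'/4)$. Concavity of $\log\det$, the chain rule, Lemma \ref{lem_chain} and (\ref{slack}) give
\begin{align*}
\Psi(p)\ge\Psi_{d-1}-\log\frac{d+1}d+2H(Z_d)+\log\Phi(H(Z_d))\ge\Psi_{d-1}+\frac1d .
\end{align*}
Thus $\Psi_d\ge\min\{\tau_d,\Psi_{d-1}+1/d\}$. By iteration, $\Psi_d$ is at least the minimum of $\Psi_7+\sum_{i=8}^d1/i$ and the numbers $\tau_j+\sum_{i=j+1}^d1/i$ with $8\le j\le d$. It now suffices to prove
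\begin{align}
\label{tau}
\tau_d\ge-\frac{1+o(1)}{4\log n}.
\end{align}
Indeed, for large $d$ the first number and those with $j\le d/2$ are then positive, and the others are at least $-(1+o(1))/(4\log n)$.

\emph{Step 3: estimates for thin pmfs.}
To prove (\ref{tau}), consider any sequence of thin pmfs with $d\to\infty$ and $\Psi(p)<0$. Write $H=H(p)\le4$, and translate $p$ so that every $Z_k$ has a mode at $0$.

Let $u_k=\Pr(Z_k\ne0)$. Then $u_k\le-\log(1-u_k)\le H(Z_k)\le4/d$. So every nonzero value of $Z_k$ has probability at most $4/d$, and $H(Z_k)\ge u_k\log(d/4)$. It follows that $u\eqdef1-p(0)\le4/\log(d/4)\to0$. We have $u>0$, because point masses have $\Psi=0$. Since $H\ge u\log(1/u)$, we get $u=o(H)$.

Let $\psi$ be the restriction of $\phi$ to $\Z^d\setminus\{0\}$, and let $G^\psi$ be the Gram matrix of $T_0\psi,\dots,T_d\psi$. Then
\begin{align}
\label{split}
G=(1-u)\Id+\sqrt{1-u}\,C+G^\psi,\qquad C_{jk}=\psi(e_j-e_k)+\psi(e_k-e_j),
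\end{align}
and the Hilbert-Schmidt norm of $C$ satisfies $\|C\|_{HS}^2\le4u$. With $B=n^{-1/2}\sum_{j=0}^dT_j$, (\ref{split}) gives
\begin{align}
\label{sbound}
s\le1+\frac2n\sum_{r\in\mathcal R}\phi(r)+\|B\psi\|^2\le1+2\sqrt u+\|B\psi\|^2 .
\end{align}

For $W\subset\Z^d$, let $\phi_W$ be the restriction of $\phi$ to $W$, and let $H_W=-\sum_{x\in W}p(x)\log p(x)$. Expanding the power shows that $\int|\sum_jz_j|^{2k}\dd\theta\le k!\,n^k$. So $g=\lambda|\sum_jz_j|^2/n$ satisfies $\int e^g\dd\theta\le1/(1-\lambda)$ for $0<\lambda<1$. If $p(W)>0$, the pmf $\phi_W^2/p(W)$ has entropy at most $H_W/p(W)$. Hence (\ref{hirsch}) gives
\begin{align}
\label{Bbound}
\lambda\|B\phi_W\|^2\le H_W+p(W)\log\frac1{1-\lambda}.
\end{align}

\emph{Step 4: $H\to0$.}
Take $W=\Z^d\setminus\{0\}$ and $\lambda=1-u$ in (\ref{Bbound}). With (\ref{sbound}), this gives $s\le1+H+o(1)$. In Lemma \ref{lem_chain} we have $h_k\le4/d$ and $\sum_kh_k=H$, so $\log\det G=\sum_k\log\delta_k\ge-H-o(1)$. By (\ref{detJG}),
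\begin{align}
\label{Psi}
\Psi(p)\ge2H+\log\det G-\log s .
\end{align}
Therefore $0>H-\log(1+H)-o(1)$, which forces $H\to0$.

\emph{Step 5: $\log\det G=o(H)$.}
Let $\chi(\mu)=\mu-1-\log\mu$. From $\chi(\mu)\ge(\mu-1)^2/(2\max\{1,\mu\})$ we get $(\mu-1)^2\le4\chi(\mu)+4\chi(\mu)^2$. The matrix $G^\psi/u$ is the autocorrelation matrix of the pmf $\psi^2/u$, and it has trace $n$. By Theorem \ref{th_det}, its eigenvalues satisfy $\sum_j\chi(\mu_j)=-\log\det(G^\psi/u)\le2H/u$. Hence
\begin{align*}
\|G^\psi-u\,\Id\|_{HS}^2\le8uH+16H^2 .
\end{align*}
By (\ref{split}), $\|G-\Id\|_{HS}^2=O(u+H^2)=o(H)$. Since $\mathrm{tr}\,G=n$ and $\chi(\mu)\le(\mu-1)^2$ for $\mu\ge\frac12$, we obtain $0\le-\log\det G\le\|G-\Id\|_{HS}^2=o(H)$ for large $d$.

\emph{Step 6: proof of (\ref{tau}).}
Each point of $\mathcal R$ differs by an element of $\mathcal R$ from exactly $2(n-2)$ other points of $\mathcal R$. Therefore
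\begin{align*}
\|B\phi_{\mathcal R}\|^2=\|\phi_{\mathcal R}\|^2+\frac1n\sum_{\substack{x,y\in\mathcal R\\x-y\in\mathcal R}}\phi(x)\phi(y)\le3u .
\end{align*}
Let $W=\Z^d\setminus(\mathcal R\cup\{0\})$. Using (\ref{Bbound}) with $\lambda=5/6$,
\begin{align*}
\|B\psi\|^2\le3\|B\phi_{\mathcal R}\|^2+\tfrac32\|B\phi_W\|^2\le\tfrac95H_W+O(u).
\end{align*}
We combine this with (\ref{Psi}), the inequality $\log s\le s-1$, the first bound in (\ref{sbound}), and Step 5. For some $\beta=2-o(1)$, since $H\ge H_{\mathcal R}+H_W$,
\begin{align*}
\Psi(p)\ge\beta H-\frac95H_W-\frac2n\sum_{r\in\mathcal R}\phi(r)\ge\sum_{r\in\mathcal R}\Bigl(2\beta\phi(r)^2\log\frac1{\phi(r)}-\frac2n\phi(r)\Bigr).
\end{align*}
For large $d$, we have $\phi(r)\le\sqrt u\le1/e$, so the terms with $\phi(r)\ge1/n$ are nonnegative. Every other term is at least
\begin{align*}
\min_t\Bigl(2\beta t^2\log n-\frac{2t}n\Bigr)=-\frac1{2\beta n^2\log n}.
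\end{align*}
There are fewer than $n^2$ terms, and (\ref{tau}) follows. \qed

\pf{Proposition \ref{prop_range}}
For the lower bound it suffices to take $\alpha=d/(d-2)$, for which $e^{-2H_\alpha(p)}=\|p\|_\alpha^d$. Let $\Delta=\det(J/4)^{1/2}$ and
\begin{align*}
\ell(\theta)=\frac1d\bigl|(J/4)^{-1/2}(z_j-z_0)_{j=1}^d\bigr|^2,\qquad\text{so that}\quad\int\ell\,|\hat\phi|^2\dd\theta=1 .
\end{align*}
For $t>0$, apply Lemma \ref{lem_torus} to $Az=(\sqrt t\,z_0,\ (J/4)^{-1/2}(z_j-z_0)_j)$. Here $|Az|^2=t+d\,\ell$ and $|\det A|=\sqrt t/\Delta$. By Markov's inequality, the set $\{\ell\le t\}$ has measure at most $\Delta t^{d/2}$. Integrating this bound gives
\begin{align*}
\int_{\{\ell\le t\}}\ell^{-1}\dd\theta\le b^2t^{(d-2)/2},\qquad b^2\eqdef\frac{d\,\Delta}{d-2}\le\frac\Delta{c_d}.
\end{align*}
We conclude by Rumin's spectral splitting argument \cite{rumin}. Let $\phi_t$ have Fourier transform $\hat\phi$ on $\{\ell\le t\}$ and $0$ elsewhere. The Cauchy-Schwarz inequality gives $\|\phi_t\|_\infty\le bt^{(d-2)/4}$, and so
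\begin{align*}
1=\int_0^\infty\|\phi-\phi_t\|^2\dd t\ge\sum_x\int_0^\infty\bigl(\phi(x)-bt^{(d-2)/4}\bigr)_+^2\dd t=c_d\,b^{-4/(d-2)}\sum_xp(x)^\alpha .
\end{align*}
Hence $\|p\|_\alpha^d\le c_d^{-(d-2)}b^4\le c_d^{-d}\det(J/4)$, as required.

Now let $\alpha>d/(d-2)$. Put mass $\varepsilon$ at $0$, and spread the remaining mass uniformly over $\{1,\dots,M\}^d$. As $M\to\infty$, $\det J\to4^dn\varepsilon^d$, while $e^{2H_\alpha(p)}\le\varepsilon^{-2\alpha/(\alpha-1)}$ for all $M$. Since $2\alpha/(\alpha-1)<d$, letting $\varepsilon\to0$ gives $S_d(\alpha)=0$. \qed

\section{Examples}
The following distributions illustrate the constants and the choice of domain.

\subsection{Point mass}
\label{sec_point}
\begin{itemize}
\item Matrices: $G=\Id$, $J=4(\Id+\one\one^\top)$ and $\Sigma=0$.
\item Cram\'er-Rao-type bound: $(J^{-1})_{kk}=\frac d{4(d+1)}$, which tends to $\frac14$.
\item Stam product: $e^{2H_\alpha}\det J=4^d(d+1)$, whose $d$-th root tends to $4$.
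\end{itemize}

\subsection{Uniform distribution on a cube}
\begin{itemize}
\item pmf: $p(x)=N^{-d}$ on $\{1,\dots,N\}^d$.
\item DFI matrix: $J=4N^{-2}\bigl((2N-1)\Id+\one\one^\top\bigr)$.
\item Left side of (\ref{detG}): $e^{2H_\alpha}\det G=(2N-1)^d$.
\end{itemize}

\subsection{Product of geometric distributions}
\label{sec_geo}
\begin{itemize}
\item pmf: $p(x)=q^d(1-q)^{x_1+\dots+x_d}$ on $\mathbb N_0^d$, with $0<q<1$.
\item Differences on $\mathbb N_0^d$: $D_j\phi=(\sqrt{1-q}-1)\phi$ for every $j\ge1$.
\end{itemize}
If the sums defining $J$ were restricted to $\mathbb N_0^d$, as in the scalar definition of \cite{nishi}, this matrix would have rank one, and no determinant bound could hold for $d\ge2$. The two conventions agree when $p$ is supported on points with positive coordinates. All our counterexamples have finite support and can be translated there.

\section{Conclusion}
For the DFI matrix, Stam's inequality holds in determinant form in all dimensions, and we have found its optimal constant to second order as $d\to\infty$. The matrix Cram\'er-Rao-type bound holds with an additive constant only for $d\le2$.

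This failure depends on the normalization used in \cite{syd,nishi}. Suppose that all $G_{0j}$ are positive, and let $\mathsf A_{jk}=G_{jk}/(G_{0j}G_{0k})-1$ be the Hellinger affinity matrix of Derumigny and Schmidt-Hieber \cite{dsh}. For $y\in\R^d$, take $i=0$, $v_j=y_j/G_{0j}$ and $v_0=-\sum_jy_j$ in (\ref{comm}). The result is $(a\cdot y)^2\le4(a^\top\Sigma a)(y^\top\mathsf Ay)$, that is, $(4\mathsf A)^{-1}\preceq\Sigma$ in every dimension.

We have not determined $S_d(1)$ for any fixed $d$, nor the constant on the half-line asked for in \cite{nishi}. We also do not know whether some finite factor $K$ works in Theorem \ref{th_cubic}.

\begin{thebibliography}{99}
\bibitem{stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Information and Control}, vol. 2, pp. 101--112, 1959.
\bibitem{dct} A. Dembo, T. M. Cover and J. A. Thomas, ``Information theoretic inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, pp. 1501--1518, 1991.
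\bibitem{syd} P. S\'anchez-Moreno, R. J. Y\'a\~nez and J. S. Dehesa, ``Discrete densities and Fisher information,'' in \emph{Proc. 14th Int. Conf. on Difference Equations and Applications}, 2009.
\bibitem{nishi} T. Nishiyama, ``Cram\'er-Rao-type bound and Stam's inequality for discrete random variables,'' arXiv:1904.12704, 2019.
\bibitem{ilz} A. Ilyin, A. Laptev and S. Zelik, ``Sharp interpolation inequalities for discrete operators and applications,'' arXiv:1407.0675, 2014.
\bibitem{nishi2} T. Nishiyama, ``A tight lower bound for the Hellinger distance with given means and variances,'' arXiv:2010.13548, 2020.
\bibitem{shiyu} Y. Shi and C. Yu, ``Sharp Gagliardo-Nirenberg inequality and logarithmic Sobolev inequality on integer lattices,'' arXiv:2511.00393, 2025.
\bibitem{cn} P. Carruthers and M. M. Nieto, ``Phase and angle variables in quantum mechanics,'' \emph{Rev. Mod. Phys.}, vol. 40, pp. 411--440, 1968.
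\bibitem{rtw} M. Rapaport, T. Tkocz and I. Wu, ``Negative moments of Steinhaus sums,'' arXiv:2512.09077, 2025.
\bibitem{hirschman} I. I. Hirschman, ``A note on entropy,'' \emph{Amer. J. Math.}, vol. 79, pp. 152--156, 1957.
\bibitem{rumin} M. Rumin, ``Spectral density and Sobolev inequalities for pure and mixed states,'' \emph{Geom. Funct. Anal.}, vol. 20, pp. 817--844, 2010.
\bibitem{dsh} A. Derumigny and J. Schmidt-Hieber, ``On lower bounds for the bias-variance trade-off,'' arXiv:2006.00278, 2020.
\end{thebibliography}
\end{document}
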